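# The Exact Minimax Constant for Field Estimation with Randomly Deployed Binary Sensors in Unknown Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field bounded by $a$ is sampled by $n$ randomly placed sensors, each of which reports one bit. The noise has mean zero and amplitude at most $b$, and is otherwise unknown. Wang and Ishwar bounded the integrated mean squared error (MSE) of a series estimator by an approximation error plus a variance term with constant $(a+b)^2$. It is shown that, if the fusion center knows the dither values, this constant can be lowered asymptotically to $4b(a+b)/\pi^2$ with the same sensors, and to $4b^2/\pi^2$ with periodic one-bit quantizers. The bound holds for every bounded measurable field, and the sensors need neither feedback nor their own locations. No one-bit scheme has a smaller constant, even with interaction. The exact constant is also found when the bits cross an arbitrary binary-input symmetric channel. Exact asymptotic minimax risks follow for Sobolev classes of every positive smoothness in every dimension. Over noiseless links, four binary sensors are asymptotically worth exactly one sensor of infinite precision.

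## I. Introduction

Wang and Ishwar [1] studied the recovery of a field $f:\mathcal D\to[-a,a]$ from sensors placed independently with density $p_X$. Each sensor compares a noisy sample with a threshold drawn uniformly from $[-c,c]$, where $c=a+b$ and $b$ bounds the noise. For an orthonormal basis $\{\phi_j\}$, their main theorem gives an estimator with

$$
\mathbb E\|f-\hat f\|^2\le \frac{c^2}{n}\sum_{j<m}\int_{\mathcal D}\frac{|\phi_j|^2}{p_X}+\varepsilon_m, \tag{1}
$$

where $\varepsilon_m$ is the squared error of the $m$-term approximation of $f$. This gives the right rate on Sobolev classes. However, its constant is set by the dynamic range, however weak the noise is.

The present paper determines the best constant.

(i) Theorem III.1 replaces the right side of (1) by

$$
(1+o(1))\left[\frac{4b^2}{\pi^2 n}\sum_{j<m}\int_{\mathcal D}\frac{|\phi_j|^2}{p_X}+\varepsilon_m\right], \tag{2}
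$$

uniformly over all fields and noise laws. For the Fourier and Haar bases, with $p_X$ bounded above and away from zero, it suffices that $m\to\infty$ and $m/n\to0$. These are the consistency conditions of [1].

(ii) The theorem also covers bits sent over any binary-input symmetric channel. The constant is then $b^2/\ell^2$ for an explicit channel parameter $\ell\le\pi/2$.

(iii) Theorem III.2 gives a matching lower bound for all one-bit schemes, including interactive ones. Section IV derives exact minimax risks from the two bounds.

The gain requires more knowledge than [1] assumes: $a$ and $b$ are known separately, and the fusion center knows each dither value, for instance as a pseudorandom function of the sensor's serial number. Some such change is unavoidable, because $c^2$ is already optimal when the thresholds of [1] are hidden (Corollary IV.2). With known thresholds, the same comparators achieve $4bc/\pi^2$. Reaching (2) takes periodic quantizers. For $a=10b$, these two designs reduce the asymptotically required number of sensors by factors of about 27 and 300.

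The closest work on this model is by Masry and Ishwar [2], who found the exact bias and variance of linear estimators and proved central limit theorems. Distributed nonparametric regression under bit constraints has been studied at the level of rates [3], [4]. Sharp constants are known for Gaussian observations and other regular likelihoods [5]–[7], and for an encoder that sees all the data [8].

More is known for a scalar parameter. Universal one-bit estimation goes back to Luo [9]. Miao [10] and Lau and Scarlett [11] recently attained the optimal order without interaction under moment conditions, up to constant factors. Exact constants are available for symmetric log-concave noise of known shape [12], [13], and for unbiased compression of a single sample [14]. Chen and Varshney [15] obtained a factor $4/\pi^2$ for identical noiseless sensors, where it multiplies the squared bound on the parameter. To my knowledge, no sharp constant was known for optimally designed one-bit field estimation in unknown noise. The constant in (2) is in fact unattainable for a scalar parameter (Section III-B).

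Several tools are borrowed. Periodic quantizers appear in [16], and their interpretation at the decoder through a coarse estimate is central in [10]. The score below follows Huber's minimax variance principle [17] and is used in a one-step estimator as in [18]. Lemma V.3 is a rearrangement bound of the kind used in [12], [14]. It is combined with the van Trees inequality [19] as in [20].

Section II gives the model, Section III the main results, and Section IV their consequences. Proofs are in Section V and closing remarks in Section VI.

## II. Problem Formulation

**Field and deployment.** The domain $\mathcal D\subset\mathbb R^d$ is compact and scaled to have volume one. The class $\mathcal F$ consists of all measurable $f:\mathcal D\to[-a,a]$. The locations $X_1,\dots,X_n$ are iid with a known density $p_X\ge\nu>0$. This lower bound is also assumed for all the rates in [1].

**Noise.** Sensor $i$ observes $Y_i=f(X_i)+Z_i$. The $Z_i$ are iid and independent of the locations. Their law is an unknown member of $\mathcal P_Z$, the set of all zero-mean laws on $[-b,b]$. It may be asymmetric or discrete. The bounds $a,b>0$ are known, and $c=a+b$.

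**Binary quantization.** Let $\mathrm{sq}_L(y)=(-1)^{\lfloor y/L\rfloor}$. An *$L$-sensor* produces

$$
B_i=\mathrm{sq}_L(Y_i-T_i),\qquad T_i\sim\mathrm{Unif}[-L/2,L/2),
$$

with $T_i$ independent of everything else. Since $|Y_i|\le c$, a $2c$-sensor is almost surely the comparator $\mathrm{sgn}(Y_i-T_i)$ of [1].

**Transmission.** Each bit is sent once over a known memoryless binary-input symmetric channel. We represent the output by its sufficient statistic $O\in[-1,1]$, the posterior mean of a uniform input. Then

$$
\mathbb P(O\in do\mid B)=(1+Bo)\,\mu(do)
$$

for a symmetric probability measure $\mu$. We assume $\gamma:=\int o^2\,d\mu>0$. If the input has mean $v\in(-1,1)$, the Fisher information about $v$ is

$$
I(v)=\int\frac{o^2}{1+vo}\,d\mu=\int\frac{o^2}{1-v^2o^2}\,d\mu .
$$

This function is smooth and even, and $\gamma\le I(v)\le(1-v^2)^{-1}$. Define

$$
\ell=\int_0^1\sqrt{I(v)}\,dv,\qquad V_L=\frac{bL}{2\ell^2},\qquad V_*=V_{2b}=\frac{b^2}{\ell^2}.
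$$

A noiseless link has $O=B$ and $\ell=\pi/2$. A binary symmetric channel with crossover probability $p<1/2$ has $\ell=\arcsin(1-2p)$. The fusion center receives the triples $(X_i,T_i,O_i)$.

**General schemes.** The lower bounds allow every *interactive scheme*. Here sensor $i$ sends a bit with conditional mean $g_i(Y_i)$. The measurable map $g_i:\mathbb R\to[-1,1]$ may depend on all locations, on shared randomness, and on $O_1,\dots,O_{i-1}$. The fusion center sees the locations, the shared randomness and all outputs.

**Minimax integrated MSE.** Write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2(\mathcal D)$ and $L^4(\mathcal D)$ norms. The minimax risk of a class of fields is

$$
\inf\ \sup_{f}\ \sup_{p_Z\in\mathcal P_Z}\mathbb E\|f-\hat f\|^2,
$$

where the infimum runs over the permitted schemes and estimators.

## III. Main Results

Let $\{\phi_j\}_{j\ge0}$ be a real or complex orthonormal basis of $L^2(\mathcal D)$. Let $P$ be the projection onto $\mathcal S_m=\mathrm{span}\{\phi_j:j<m\}$, with kernel $K(x,y)=\sum_{j<m}\phi_j(x)\phi_j^*(y)$. Put

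$$
\alpha_j=\langle f,\phi_j\rangle,\qquad \varepsilon_m=\|f-Pf\|^2,\qquad \sigma_j=\int\frac{|\phi_j|^2}{p_X},
$$

$$
\Lambda=\frac1n\sum_{j<m}\sigma_j,\qquad \Phi_m=\sup_xK(x,x),\qquad \tau=\frac{\Phi_m}{n}.
$$

For the Fourier and Haar bases, $\Phi_m=O(m)$.

### A. Proposed estimator

Fix $L>2b$ and $\eta\in(0,1/8]$. Choose $\beta\in(b,L/2]$ and $v_*\in(0,1)$ so close to $b$ and $1$ that

$$
\lambda:=\frac1\beta\int_0^{v_*}\sqrt I\qquad\text{satisfies}\qquad \frac{L}{2\beta\lambda^2}\le(1+\eta)V_L .
$$

Define the odd smooth map $v_0:[-\beta,\beta]\to[-v_*,v_*]$ by $\int_0^{v_0(u)}\sqrt I=\lambda u$. Let $w=\lambda\sqrt{I(v_0)}$, and set

$$
\psi(u,o)=\frac{v_0'(u)\,o}{1+v_0(u)\,o}\,\mathbf 1\{|u|<\beta\},\qquad
J=\frac{2\beta\lambda^2+4(1-v_*)w(\beta)}{L}.
$$

The score $\psi$ is bounded, and $1/J\le(1+\eta)V_L$.

If $n<1/\eta$, output zero. Otherwise split the sensors in advance into groups $G_0$ and $G_1$, each of size $\lceil\eta n\rceil$, and a remaining group $G_2$, of size at least $(1-4\eta)n$. Group $G_0$ consists of comparators, and the other two consist of $L$-sensors. For numbers $W_i$, write

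$$
\mathrm{Av}_G[W]=\frac1{|G|}\sum_{i\in G}\frac{W_i}{p_X(X_i)},\qquad
\mathrm{Ser}_G[W]=\frac1{|G|}\sum_{i\in G}\frac{W_i\,K(\cdot,X_i)}{p_X(X_i)} .
$$

Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$. After all bits have arrived, the fusion center takes four steps.

1. *Pilot.* Compute $\bar f=\mathrm{Ser}_{G_0}[cO/\gamma]$, which for noiseless links is the estimator of [1]. Put
$$
g=[\mathrm{Re}\,\bar f]_a,\qquad \tilde f=g-\int g+\big[\mathrm{Av}_{G_0}[cO/\gamma]\big]_a .
$$

2. *Calibration.* For $i\notin G_0$, let $k_i$ be the integer for which $U_i:=\tilde f(X_i)-T_i-k_iL$ lies in $(-L/2,L/2]$. Put
$$
R_i=\psi\big(U_i,(-1)^{k_i}O_i\big),\qquad \hat H=\mathrm{Av}_{G_1}[R],\qquad \hat A=\tfrac12\big(J+\mathrm{Av}_{G_1}[R^2]\big).
$$

3. *Correction.* Put $\check f=P\tilde f+\mathrm{Ser}_{G_2}[(R-\hat H)/\hat A]$.

4. *Combination.* Output the solution of the strictly convex problem
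$$
\hat f=\sum_{j<m}\hat\alpha_j\phi_j=\arg\min_{h\in\mathcal S_m}\Big\{\|h-\check f\|^2+\tau^{-3/4}\|h-\bar f\|_4^4\Big\}. \tag{3}
$$

The last step is there for rough fields. The correction has a bias that is quadratic in the pilot error. Its squared norm can be comparable to $\varepsilon_m$, because the pilot error can be large on small sets. The quartic penalty suppresses this bias while importing almost none of the variance of $\bar f$.

### B. Integrated MSE upper bound

**Theorem III.1 (Integrated MSE Upper Bound).** *Let $L>2b$ and $\delta>0$. There are $\eta$ and $C$, depending only on $a,b,\nu,\mu,L,\delta$, such that for every orthonormal basis, all $n,m$ with $\tau\le1$, all $f\in\mathcal F$ and all $p_Z\in\mathcal P_Z$,*

$$
\mathbb E\|f-\hat f\|^2\le(1+\delta)\frac{V_L}{n}\sum_{j<m}\int\frac{|\phi_j|^2}{p_X}+\varepsilon_m+\mathcal R, \tag{4}
$$

*where*

$$
\mathcal R=C\tau^{1/4}(\Lambda+\varepsilon_m)+\frac Cn .
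$$

*More generally, for all deterministic weights $t_j\in[0,1]$,*

$$
\mathbb E\Big\|f-\sum_{j<m}t_j\hat\alpha_j\phi_j\Big\|^2\le(1+\delta)\sum_{j<m}\Big[\frac{V_L}{n}t_j^2\sigma_j+(1-t_j)^2|\alpha_j|^2\Big]+\varepsilon_m+\mathcal R. \tag{5}
$$

Suppose that $p_X$ is bounded, $m\to\infty$ and $\tau\to0$. Then $\mathcal R=o(\Lambda+\varepsilon_m)$. Letting $\delta\downarrow0$ and $L\downarrow2b$ slowly gives the constant $V_*$, which is (2) for noiseless links. Taking $L=2c$ makes every sensor a comparator and gives the constant $bc/\ell^2$.

The term $C/n$ cannot be removed. Let $b'<b$, let the field be a small constant $\theta$, and let $Y_i\in\{-b',b'\}$ have mean $\theta$. The law of $Y_i-\theta$ belongs to $\mathcal P_Z$, and the Fisher information at $\theta=0$ is $1/b'^2$. Constant fields therefore have minimax risk at least $(1-o(1))b^2/n$, even without quantization. The smaller constant in (2) is possible because many coefficients share one noise law, so the cost of calibration is paid only once.

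### C. Integrated MSE lower bound

**Theorem III.2 (Lower Bound for Interactive Schemes).** *For each $\bar J>1/V_*$ there is $p_Z\in\mathcal P_Z$ with the following property. Let $u_1,\dots,u_m$ be bounded, linearly independent real functions with $(\int u_ju_k\,p_X)_{jk}\preceq\mathrm{Id}$. Let $f_\theta=\sum_j\theta_ju_j$, where the $\theta_j$ are independent and have compactly supported $C^1$ densities with Fisher informations $\Gamma_j<\infty$. Then every interactive scheme and every estimator, even if designed with knowledge of $p_Z$, satisfy*

$$
\mathbb E\|f_\theta-\hat f\|^2\ge\sum_{j=1}^m\frac{\|u_j\|^2}{n\bar J+\Gamma_j}. \tag{6}
$$

For a real basis, the choice $u_j=\phi_j/\sqrt{p_X}$ gives $\|u_j\|^2=\sigma_j$. Thus (4) and (6) involve the same integrals as well as the same constant.

## IV. Exact Minimax Integrated MSE

### A. Functions in a subspace of growing dimension

**Corollary IV.1.** *Let $p_X\equiv1$, let the basis be real, and let $m\to\infty$ with $m\Phi_m=o(n)$. The minimax risk of $\mathcal F\cap\mathcal S_m$ over all interactive schemes is $(1+o(1))V_*m/n$. It is attained without interaction.*

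### B. Sobolev functions on $\mathcal D=[0,1]^d$

Use the real orthonormal basis $\phi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbb Z^d$. For $s,Q>0$, let

$$
|f|_s^2=\sum_k|k|^{2s}\alpha_k^2,\qquad \mathcal F_s(Q)=\{f\in\mathcal F:|f|_s^2\le Q\}.
$$

With $\kappa_d$ the volume of the Euclidean unit ball, Pinsker's expression [5] is

$$
\Pi_n(V,Q)=\frac{2s+d}{d}\,Q^{\frac d{2s+d}}\Big(\frac{\omega V}{n}\Big)^{\frac{2s}{2s+d}},\qquad \omega=\frac{\kappa_d\,d\,s}{(s+d)(2s+d)} .
$$

**Corollary IV.2.** *Let $s>0$ and $d\ge1$. Let $p_X$ be continuous, and put $\rho=\int1/p_X$. In each setting below, the minimax risk of $\mathcal F_s(Q)$ is $(1+o(1))\Pi_n(\rho V,Q)$.*

| | Observations | $V$, noiseless links | $V$, general channel |
|---|---|---|---|
| (a) | Comparators of [1], thresholds hidden | $c^2$ | |
| (b) | Comparators of [1], thresholds known | $4bc/\pi^2$ | $bc/\ell^2$ |
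| (c) | Best one-bit scheme, with or without interaction | $4b^2/\pi^2$ | $b^2/\ell^2$ |
| (d) | Unquantized samples | $b^2/\pi^2$ | |

Rows (b) and (c) are the new results. Rows (a) and (d) are benchmarks, whose values are what one expects from [7] and from Huber's least informative density [21]. They are proved here so that all four rows refer to the same class. Since $\Pi_n$ depends on $V$ and $n$ only through $V/n$, rows (c) and (d) give the exchange rate of four binary sensors for one unquantized sensor. The restriction $s>1/2$ of [1] is not needed.

## V. Proofs

### A. Proof of Theorem III.1

In this subsection $C$ denotes constants depending only on $a,b,\nu,\mu,L,\eta$. The term $C/n$ covers the case $n<1/\eta$, so assume $n\ge1/\eta$.

For $r\in\mathbb R$, let $O$ be the channel output for the input $\mathrm{sq}_L(r+Z+U)$, where $U$ is uniform on $(-L/2,L/2]$ and independent of $Z$. Define

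$$
H(r)=\mathbb E\psi(U,O),\qquad S(r)=\mathbb E\psi(U,O)^2,\qquad A=\tfrac12\big(J+S(0)\big).
$$

**Lemma V.1.** *For all $p_Z\in\mathcal P_Z$ and all $r$,*

$$
|H(r)-H(0)-Ar|\le Cr^2,\qquad |S(r)-S(0)|\le C|r|,\qquad S(0)/A^2\le1/J .
$$

*Proof.* From $v_0'=\lambda/\sqrt{I(v_0)}$ we obtain

$$
v_0'I(v_0)=w,\qquad v_0'w=\lambda^2,\qquad (v_0')^2I'(v_0)=2w'.
$$

Also $I'(v)=-\int o^3(1+vo)^{-2}d\mu$. Write $1+Bo=(1+v_0o)+(B-v_0)o$. For $|u|<\beta$ and $B=\pm1$, this gives

$$
\int\psi(u,o)(1+Bo)\,d\mu=(B-v_0)w,\qquad
\int\psi(u,o)^2(1+Bo)\,d\mu=\lambda^2-2(B-v_0)w' .
$$

Suppose $|r|<\beta-b$ and put $y=r+Z$. Then $|y|<\beta$ and $|y+u|<2\beta\le L$, so the input is $B=\mathrm{sgn}(y+u)$. Since $w$ is even and $v_0$ is odd, integration over $u\in(-\beta,\beta)$ yields

$$
\int(B-v_0)w=2\int_0^yw,\qquad \int Bw'=2w(\beta)-2w(y),\qquad \int v_0w'=2v_*w(\beta)-2\beta\lambda^2 .
$$

The last identity follows by parts. Hence

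$$
H(r)=\frac2L\,\mathbb E\int_0^{r+Z}w,\qquad S(r)=\frac4L\,\mathbb E\,w(r+Z)-J .
$$

In particular $2H'(0)=S(0)+J$ for every noise law, that is, $H'(0)=A$.

Because $w'$ is bounded, the first two claims hold for $|r|<\beta-b$. For larger $|r|$ they follow from the boundedness of $\psi$. The third claim is the inequality $4JS(0)\le(J+S(0))^2$. ∎

**Lemma V.2.** *Let $(X_i,W_i)_{i\in G}$ be iid with $X_i\sim p_X$, $|W_i|\le C$ and $|G|\ge\eta n$. If $\tau\le1$, then $\Xi=\mathrm{Ser}_G[W]-\mathbb E\,\mathrm{Ser}_G[W]$ satisfies*

$$
\mathbb E\|\Xi\|^2\le C\Lambda,\qquad \mathbb E\|\Xi\|_4^4\le C\tau\Lambda .
$$

*Proof.* Let $\kappa(x)=\int|K(x,y)|^2/p_X(y)\,dy$. Orthonormality gives $\int\kappa=n\Lambda$ and $\kappa\le\Phi_m/\nu$. Each summand $W_iK(x,X_i)/p_X(X_i)$ has second moment at most $C\kappa(x)$ and modulus at most $C\Phi_m$. Thus $\mathbb E|\Xi(x)|^2\le C\kappa(x)/n$. Expanding the fourth moment of a centered iid sum gives

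$$
\mathbb E|\Xi(x)|^4\le C\Big(\frac{\kappa(x)^2}{n^2}+\frac{\Phi_m^2\kappa(x)}{n^3}\Big)\le C\tau\,\frac{\kappa(x)}n .
$$

Integrate both bounds over $x$. ∎

We now follow the four steps of the estimator. Put $\mathcal E=\Lambda+\varepsilon_m+1/n$.

*Pilot.* A comparator has $\mathbb E[B_i\mid Y_i]=Y_i/c$, and $\mathbb E[O_i\mid B_i]=\gamma B_i$. So $\mathbb E[cO_i/\gamma\mid X_i]=f(X_i)$ for $i\in G_0$. Therefore $\bar f=Pf+\bar\Xi$, where $\bar\Xi$ obeys Lemma V.2.

Let $r=f-\tilde f$, so that $|r|\le4a$. The integral $\int r$ is the error of a clipped unbiased estimate of $\int f$, whence $\mathbb E(\int r)^2\le C/n$. The function $r-\int r$ is $f-g$ with its mean removed, and $|f-g|\le|f-\bar f|$. Consequently

$$
\mathbb E\|r\|^2\le\mathbb E\|f-\bar f\|^2+C/n\le C\mathcal E. \tag{7}
$$

*Calibration.* Let $i\notin G_0$, and condition on the data of $G_0$ and on $X_i$. Then $U_i$ is uniform and independent of $Z_i$, and

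$$
(-1)^{k_i}B_i=\mathrm{sq}_L\big(r(X_i)+Z_i+U_i\big).
$$

By the symmetry of $\mu$, the variable $(-1)^{k_i}O_i$ is distributed as the channel output for this input. Thus $R_i$ has conditional mean $H(r(X_i))$ and conditional second moment $S(r(X_i))$. Define

$$
\xi=A\Big|\int r\Big|+\Big|\hat H-\int H(r(x))\,dx\Big|+\Big|\hat A-\frac J2-\frac12\int S(r(x))\,dx\Big| .
$$

Given $G_0$, the last two terms are deviations of averages of bounded iid variables from their means. Hence $\mathbb E\xi^2\le C/n$. By Lemma V.1,

$$
|\hat H-H(0)|\le C\|r\|^2+\xi,\qquad |\hat A-A|\le C\|r\|+\xi. \tag{8}
$$

We also have the deterministic bounds $|\hat H|\le C$ and $J/2\le\hat A\le C$.

*Correction.* Condition on $G_0$ and $G_1$, and let $W_i=(R_i-\hat H)/\hat A$. Then

$$
\check f=Pf+Pq+\Xi,\qquad q=\frac{H(r)-\hat H}{\hat A}-r,
$$

where $\Xi=\sum_{j<m}\Xi_j\phi_j$ is conditionally centered and obeys Lemma V.2. Put $q_0(x)=r(x)^2+\|r\|^2$. We have

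$$
\hat Aq=\big(H(r)-H(0)-Ar\big)+(A-\hat A)r+\big(H(0)-\hat H\big).
$$

Lemma V.1, (8) and $|r|\le4a$ therefore give

$$
|q|\le C(q_0+\xi),\qquad \int q_0^{4/3}\le C\int q_0\le C\|r\|^2. \tag{9}
$$

The conditional second moment of $W_i$ at $X_i=x$ is

$$
\frac{S(r(x))-2\hat HH(r(x))+\hat H^2}{\hat A^2}.
$$

By Lemma V.1 and (8), it differs from $(S(0)-H(0)^2)/A^2\le1/J$ by at most $C(|r(x)|+\|r\|+\xi)$. By the arithmetic–geometric mean inequality, it is then at most $(1+\eta)/J+C(q_0(x)+\xi^2)$.

Integrate this bound against $\sum_jt_j^2|\phi_j|^2/(|G_2|\,p_X)$, a function bounded by $C\tau$. Using (7) and $1/J\le(1+\eta)V_L$, we get

$$
\sum_{j<m}t_j^2\,\mathbb E|\Xi_j|^2\le\frac{(1+\eta)^2}{1-4\eta}\,\frac{V_L}{n}\sum_{j<m}t_j^2\sigma_j+C\tau\mathcal E. \tag{10}
$$

*Combination.* Let $M=\tau^{-3/4}$, $\Delta=\hat f-Pf-\Xi$ and $\Xi'=\Xi-\bar\Xi$. Comparing the objective (3) at $\hat f$ and at $Pf+\Xi$ gives

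$$
\|\Delta-Pq\|^2+M\|\Delta+\Xi'\|_4^4\le\|Pq\|^2+M\|\Xi'\|_4^4 .
$$

Since $\Delta\in\mathcal S_m$, we have $\langle\Delta,Pq\rangle=\langle\Delta,q\rangle$. Also $|\Delta+\Xi'|^4\ge|\Delta|^4/8-|\Xi'|^4$. Hence

$$
\|\Delta\|^2+\frac M8\|\Delta\|_4^4\le2\int|\Delta||q|+2M\|\Xi'\|_4^4 .
$$

Apply (9) and Young's inequality, with exponents $(4,4/3)$ for the term in $q_0$ and $(2,2)$ for the term in $\xi$:

$$
2\int|\Delta||q|\le\frac M8\|\Delta\|_4^4+CM^{-1/3}\|r\|^2+\frac12\|\Delta\|^2+C\xi^2 .
$$

Lemma V.2 gives $\mathbb E\|\Xi'\|_4^4\le C\tau\Lambda$, and $M^{-1/3}=M\tau=\tau^{1/4}$. Together with (7), this yields

$$
\mathbb E\|\Delta\|^2\le C\tau^{1/4}\mathcal E+C/n. \tag{11}
$$

*Conclusion.* We have $t_j\hat\alpha_j-\alpha_j=(t_j-1)\alpha_j+t_j\Xi_j+t_j\langle\Delta,\phi_j\rangle$ and $\mathbb E\Xi_j=0$. So the left side of (5) is at most

$$
\varepsilon_m+(1+\eta)\sum_{j<m}\big[(1-t_j)^2|\alpha_j|^2+t_j^2\,\mathbb E|\Xi_j|^2\big]+(1+\eta^{-1})\,\mathbb E\|\Delta\|^2 .
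$$

Choose $\eta$ with $(1+\eta)^3/(1-4\eta)\le1+\delta$, and insert (10) and (11). This proves (5). The case $t_j\equiv1$ is (4). ∎

### B. Proof of Theorem III.2

**Lemma V.3.** *For each $\bar J>1/V_*$ there is $p_Z\in\mathcal P_Z$ with a smooth density and the following property. For every measurable $g:\mathbb R\to[-1,1]$, the smooth function $v(y)=\mathbb Eg(y+Z)$ satisfies $v'(y)^2I(v(y))\le\bar J$ where $|v(y)|<1$, and $v'(y)=0$ elsewhere.*

*Proof.* Choose $b'<b$ with $\ell^2/b'^2\le\bar J$, and let $h=\ell/(b'\sqrt I)$ on $(-1,1)$. By the Cauchy–Schwarz inequality,

$$
\frac1{I(v)}=\min\Big\{\int\varphi(o)^2(1+vo)\,d\mu:\int o\,\varphi(o)\,d\mu=1\Big\}.
$$

This is a minimum of affine functions of $v$. So $1/I$ is concave, and so is $h$. The function $h$ is also even and bounded.

Define $v_1:[-b',b']\to[-1,1]$ by $\int_0^{v_1(z)}\sqrt I=\ell z/b'$. Let $Z'$ have distribution function $(1+v_1)/2$. Its density $p=h(v_1)/2$ is even, bounded and unimodal. The distributional derivative $Dp$ equals $h'(v_1)p\,dz$ on $(-b',b')$, plus a nonnegative atom at $-b'$ and a nonpositive atom at $b'$.

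Let $Z=Z'+Z''$, where $Z''$ is independent and has a smooth even density supported in $[-(b-b'),b-b']$. The law of $Z$ lies in $\mathcal P_Z$.

Fix $y$, and let $G(z)=\mathbb Eg(y+z+Z'')$. Then $G$ is smooth, $|G|\le1$, and

$$
v(y)=\int Gp\,dz,\qquad v'(y)=-\int G\,d(Dp).
$$

If $|v(y)|=1$, then $y$ is an extremum and $v'(y)=0$. Otherwise let $z_0$ solve $v_1(z_0)=v(y)$, and put $\kappa=h'(v(y))$. By concavity of $h$, the signed measure $Dp-\kappa p\,dz$ is nonnegative to the left of $z_0$ and nonpositive to the right. Its integral against $G$ is therefore at most its integral against $\mathrm{sgn}(z_0-z)$:

$$
-v'(y)-\kappa v(y)\le2p(z_0)-\kappa v_1(z_0)=h(v(y))-\kappa v(y).
$$

Thus $-v'\le h(v)$. Replacing $g$ by $-g$ gives $|v'|\le h(v)$, which proves the claim. ∎

We use the matrix van Trees inequality [19] in the following form. Suppose that the likelihood is $C^1$ in $\theta$, with bounded Fisher information matrix $\mathcal I(\theta)$. Suppose that the prior has a compactly supported $C^1$ density with finite information matrix $\Gamma$. Then every estimator of finite Bayes risk satisfies

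$$
\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^{\top}\succeq\big(\mathbb E\,\mathcal I(\theta)+\Gamma\big)^{-1}.
$$

Take the noise of Lemma V.3, and let $v_i$ be the function associated with the rule $g_i$. Given the locations and the shared randomness, the outputs have density $\prod_i\big(1+o_iv_i(f_\theta(X_i))\big)$ with respect to $\mu^{\otimes n}$. This is $C^1$ in $\theta$. With $u=(u_1,\dots,u_m)^\top$, the score is

$$
\sum_is_i\,u(X_i),\qquad s_i=\frac{O_i\,v_i'(f_\theta(X_i))}{1+O_i\,v_i(f_\theta(X_i))}.
$$

Given the locations, the shared randomness and the earlier outputs, $s_i$ has mean zero. By Lemma V.3 its conditional second moment is at most $\bar J$. The cross terms therefore vanish, and

$$
\mathcal I(\theta)=\sum_i\mathbb E\big[s_i^2\,u(X_i)u(X_i)^\top\big]\preceq n\bar J\,\mathrm{Id}.
$$

Projecting $\mathrm{Re}\,\hat f$ onto the span of the $u_j$ does not increase the loss, so we may assume $\hat f=f_{\hat\theta}$. The loss is then the quadratic form in $\hat\theta-\theta$ with the positive semidefinite matrix $\int uu^\top$. By the van Trees inequality, the error matrix dominates $\mathrm{diag}\big((n\bar J+\Gamma_j)^{-1}\big)$. Taking the trace against $\int uu^\top$ gives (6). ∎

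The same proof gives (6) in any model with a $C^1$ likelihood whose score has the above martingale form, provided $\mathbb E[s_i^2\mid X_i]\le\bar J$.

### C. Proof of Corollary IV.1

The upper bound is (4) with $\varepsilon_m=0$ and $\sigma_j=1$, followed by $\delta\downarrow0$ and $L\downarrow2b$.

For the lower bound, apply (6) to the first $m$ basis functions. Give each coefficient the density $\varrho^{-1}\cos^2(\pi\theta/(2\varrho))$ on $[-\varrho,\varrho]$, with $\varrho=a/\sqrt{m\Phi_m}$. Then $|f_\theta|\le a$ by the Cauchy–Schwarz inequality, and $\Gamma_j=\pi^2m\Phi_m/a^2=o(n)$. Let $\bar J\downarrow1/V_*$. ∎

### D. Proof of Corollary IV.2

For given $V',Q'>0$, define $N$ by $\omega V'N^{2s+d}=nQ'$, and let $t_k=(1-(|k|/N)^s)_+$ be Pinsker's weights. Riemann sums give

$$
\frac{V'}n\sum_kt_k(1-t_k)\sim Q'N^{-2s},\qquad \frac{V'}n\sum_kt_k\sim\Pi_n(V',Q'). \tag{12}
$$

Both quantities have order $N^d/n\asymp N^{-2s}$. We also use the identity $\phi_k^2+\phi_{-k}^2=2$.

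*Upper bounds.* Take $(V',Q')=(\rho V_L,Q)$ and use the basis functions with $|k|<N$. Then $\Phi_m=m\asymp N^d=o(n)$ and $\sum_k t_k^2\sigma_k=\rho\sum_k t_k^2$. On $\mathcal F_s(Q)$,

$$
\sum_{|k|<N}(1-t_k)^2\alpha_k^2+\varepsilon_m\le QN^{-2s},
$$

and $\mathcal R=o(N^{-2s})$. By (5) and (12), the risk is at most $(1+\delta+o(1))\Pi_n(\rho V_L,Q)$. Taking $L=2c$ gives the upper bound in (b), and letting $L\downarrow2b$ gives it in (c).

For (a), apply the weights with $V'=\rho c^2$ to the coefficients of $\mathrm{Ser}_{\{1,\dots,n\}}[cB]$. These coefficients are unbiased and have variances at most $c^2\sigma_k/n$.

For (d), let the fusion center simulate the comparators of $G_0$. Fix $\beta>b$ and use $R_i=\psi(Y_i-\tilde f(X_i))$, where $\psi$ is smooth, compactly supported, and equal to $(\pi/\beta)\tan(\pi y/(2\beta))$ on $[-b,b]$. On that interval $2\psi'=\psi^2+\pi^2/\beta^2$. So Lemma V.1 holds with

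$$
H(r)=\mathbb E\psi(r+Z),\qquad S(r)=\mathbb E\psi(r+Z)^2,\qquad J=\pi^2/\beta^2 .
$$

The rest of Section V-A uses only that lemma and the boundedness of $\psi$. It gives (5) with $\beta^2/\pi^2$ in place of $V_L$. Let $\beta\downarrow b$.

*Lower bounds: information per sensor.* Fix a row of the table and $\bar J>1/V$. There are a noise law and $a'\in(0,a]$ such that (6) holds in a model that agrees with the true one whenever $\|f\|_\infty\le a'$:

- For (c), this is Theorem III.2.
- For (b), apply Lemma V.3 with $\bar Jc/b$. A comparator has $s_i=0$ unless $|T_i-f(X_i)|\le b$. Given $X_i$, this event has probability at most $b/c$.
- For (d), use the noise density $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2$.
- For (a), the bit has conditional mean $f(X_i)/c$. Replace this by $\iota(f(X_i))/c$, where $\iota$ is smooth, equals the identity on $[-a',a']$, and satisfies $|\iota|\le2a'$ and $|\iota'|\le1$. The information is at most $1/(c^2-4a'^2)$, which is below $\bar J$ for small $a'$.

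*Lower bounds: the prior.* Fix $\eta\in(0,1)$. Choose a real trigonometric polynomial $\chi$ with

$$
\chi^2p_X\le1,\qquad \rho':=\int\chi^2\ge(1-\eta)\rho .
$$

To obtain one, cut $p_X^{-1/2}$ off continuously near the boundary, shrink it slightly, and approximate uniformly.

Define $N$ and $t_k$ from $(V',Q')=(\rho'/\bar J,(1-\eta)Q)$, and let $\mathcal K=\{k:\eta N\le|k|<N\}$. Let $\zeta_k$ be iid and symmetric, with variance one and a compactly supported $C^1$ density of Fisher information at most $1+\eta$. Such a density is obtained by smoothly cutting off the square root of a Gaussian density, normalizing and rescaling. Put

$$
f_\theta=\sum_{k\in\mathcal K}\theta_k\,\chi\phi_k,\qquad \theta_k=\Big(\frac{t_k}{n\bar J(1-t_k)}\Big)^{1/2}\zeta_k .
$$

Since $1-t_k\ge\eta^s$ on $\mathcal K$, we have $|\theta_k|=O(n^{-1/2})$ uniformly. The functions $u_k=\chi\phi_k$ satisfy the hypotheses of (6), and $n\bar J+\Gamma_k\le(1+\eta)n\bar J/t_k$. Pairing $k$ with $-k$ and using (12), the Bayes risk is at least

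$$
\frac{V'}{(1+\eta)n}\sum_{k\in\mathcal K}t_k\ge\frac{1-\eta^d(s+d)/s-o(1)}{1+\eta}\,\Pi_n(V',Q'). \tag{13}
$$

*Lower bounds: the prior concentrates on the class.* The seminorm $|\cdot|_s$ has the same expression in complex Fourier coefficients. The pair $(\phi_k,\phi_{-k})$ is a unitary transform of $(e^{2\pi ik\cdot x},e^{-2\pi ik\cdot x})$. If $\chi_l$ are the finitely many Fourier coefficients of $\chi$, then uniformly on $\mathcal K$,

$$
|\chi\phi_k|_s^2+|\chi\phi_{-k}|_s^2=2\sum_l|\chi_l|^2|k+l|^{2s}=(2\rho'+o(1))|k|^{2s}.
$$

Since $|k|^{2s}=N^{2s}(1-t_k)^2$ on $\mathcal K$, (12) gives

$$
\mathbb E|f_\theta|_s^2\le(1+o(1))\frac{V'N^{2s}}n\sum_kt_k(1-t_k)=(1-\eta+o(1))Q .
$$

Moreover, $|f_\theta|_s^2$ is a quadratic form in the bounded, centered, independent variables $\zeta_k$. Its matrix has $O(N^d)$ rows, each with $O(1)$ nonzero entries of size $O(N^{2s}/n)=O(N^{-d})$. Its variance is thus $O(N^{-d})$, and $\mathbb P(|f_\theta|_s^2>Q)\to0$.

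At each $x$, Hoeffding's inequality gives

$$
\mathbb P\Big(\Big|\sum_{k\in\mathcal K}\theta_k\phi_k(x)\Big|>t\Big)\le2\exp(-t^2N^{2s}/C),
$$

with $C$ independent of $n$ and $x$. The gradient of this sum is $O(N^{d+1})$. A union bound on a grid of mesh $N^{-d-2}$ therefore shows that $\|f_\theta\|_\infty\to0$ in probability. So the event

$$
\Omega=\{|f_\theta|_s^2\le Q,\ \|f_\theta\|_\infty\le a'\}
$$

has probability tending to one.

Finally, all $f_\theta$ lie in an $L^2$ ball of squared radius $O(N^d/n)$. Projecting an estimator onto this ball does not increase its loss at any $f_\theta$. After this projection, $\Omega^c$ contributes $o(N^d/n)$ to the Bayes risk. On $\Omega$, the field lies in $\mathcal F_s(Q)$ and the model is the true one. Hence the minimax risk is at least the right side of (13) minus $o(N^d/n)$. Let $n\to\infty$, and then let $\eta\downarrow0$ and $\bar J\downarrow1/V$. ∎

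## VI. Concluding Remarks

With known dithers, the leading variance term in binary field estimation need not depend on the dynamic range. Its optimal constant is $b^2/\ell^2$, which involves only the noise amplitude and the channel, and interaction does not lower it.

The sharpness is asymptotic: the constant $C$ in Theorem III.1 has not been optimized, and it grows as $\delta\downarrow0$ or $L\downarrow2b$. The results do not cover unbounded noise, deployment densities that approach zero, or asymmetric channels. The exact constant for sensors with more than two output levels is also left open.
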